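# How Many Stages Does Regression Boosting Need over a Convex Class?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zemel and Pitassi boost regressors by reweighting the examples and averaging hypotheses trained on an exponentiated squared error. We determine how far their guarantee can be improved when the weak learner exactly minimizes a weighted loss over a convex class. The booster may reweight arbitrarily and output any affine combination of its hypotheses. It must fit all $n$ examples within a threshold that some member of the class meets with relative slack $\varepsilon$. For every fixed smooth, symmetric loss that increases with the error and has a convex square root, we find the optimal number of stages up to constant factors, provided $n\ge\varepsilon^{-2-\beta}$ for a fixed $\beta>0$. No such loss improves on the order $(\ln n)/\varepsilon$ of Zemel and Pitassi, and a loss attains this order exactly when it grows at least exponentially. For squared error the answer is $\Theta((n/\varepsilon)^{1/3})$. A variant of our algorithm solves $(1+\varepsilon)$-approximate $\ell_\infty$ regression in $d$ variables with $\widetilde O((d/\varepsilon)^{1/3})$ linear systems when $\varepsilon\ge d^{-1/2}$, improving the previous $\widetilde O(d^{1/3}\varepsilon^{-2/3})$.

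Keywords: boosting, regression problems, lower bounds, reweighted least squares

## 1 Introduction

A boosting algorithm calls a learning procedure on a sequence of distributions and combines the resulting hypotheses (Freund & Schapire, 1997). Zemel and Pitassi (2001) gave such an algorithm for regression. A prediction counts as correct if its squared error is at most a threshold $\tau$, and each hypothesis $f$ is judged by a weighted average of $\exp[(f(\mathbf x)-y)^2-\tau]$. They proved that, with unit combination coefficients, the fraction of incorrect training predictions is at most the product of these averages.

This suggests two questions. Could another reweighting scheme do better if the weak learner were an exact minimizer over a convex class? And is the exponential needed? Their paper also describes the hypotheses as minimizing weighted squared error, which is what standard regression procedures do.

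We answer both questions with one formula. Measure errors in units of $\sqrt\tau$, and suppose some hypothesis has error at most $1-\varepsilon$ on all $n$ examples. Let the weak learner minimize a loss $\psi$ with convex square root and $\psi(1)=1$; Section 2 gives the full model. Put

$$
H=\min\{h\ge2:\ h\psi(h)\ge n\varepsilon^2\},\qquad
W=\max_{2\le h\le H}\frac{h}{\ln\psi(h)}. \tag{1.1}
$$

For $n\ge\varepsilon^{-2-\beta}$, we prove that the optimal number of stages for a booster that reweights and outputs an affine combination is

$$
\Theta\left(\frac{W\ln n}{\varepsilon}\right), \tag{1.2}
$$

with constants depending only on $\psi$ and $\beta>0$. Three cases are:

| Loss $\psi(z)$ | Optimal number of stages |
|---|---|
| $z^2$ | $\Theta((n/\varepsilon)^{1/3})$ |
| $\lvert z\rvert^q$, $q\ge2$ | $\Theta(n^{1/(q+1)}\varepsilon^{-(q-1)/(q+1)})$ |
| $\exp[\tau(z^2-1)]$ (Zemel–Pitassi) | $\Theta((\ln n)/\varepsilon)$ |

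The Zemel–Pitassi algorithm therefore has the optimal order. We show that its leading constant also approaches the optimum as $\tau$ grows. For slower-growing losses, attaining (1.2) takes a new algorithm.

We first set out the model and earlier results. We then derive the algorithm, prove its convergence, and construct classes that give the matching lower bound. The last technical section applies the algorithm to linear regression.

## 2 A Brief Summary of Reweighting Methods

Identify a hypothesis $f$ with its residual vector $r\in\mathbb R^n$, where $r_i=(f(\mathbf x^i)-y^i)/\sqrt\tau$. A *class* is a closed convex set $F\subseteq\mathbb R^n$. It has *slack* $\varepsilon$ if it contains a vector with $\|r\|_\infty\le1-\varepsilon$. Throughout, $0<\varepsilon\le1/4$.

A *loss* is a function $\psi=g^2$, where $g\ge0$ is even and convex, has a positive derivative on $(0,\infty)$, and satisfies $g(1)=1$. Such a $\psi$ is strictly convex. Given positive weights $w$, the procedure **WeakLearn** returns the unique minimizer in

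$$
E(w)=\min_{r\in F}\sum_i w_i\psi(r_i).
$$

A *booster* knows $n,\varepsilon,\psi$ and sees $F$ only through **WeakLearn**. It may use randomness and unlimited computation. After $T$ adaptive calls with answers $r_1,\dots,r_T$, it chooses real coefficients with nonzero sum and outputs $\widehat r=\sum_t c_tr_t/\sum_t c_t$. Let $T_\psi(n,\varepsilon)$ be the least $T$ for which some booster achieves $\|\widehat r\|_\infty\le1$ with probability at least $1/2$ on every class with slack $\varepsilon$.

With unit coefficients, Zemel and Pitassi use $\psi(z)=\exp[\tau(z^2-1)]$ and the update $w_i\leftarrow w_i\psi(r_i)$. Under exact minimization this is the exponential multiplier method (Tseng & Bertsekas, 1993). Each hypothesis has average weighted loss at most $e^{-\gamma}$, where $\gamma=\tau(1-(1-\varepsilon)^2)$. Their theorem then bounds the fraction of errors by $e^{-\gamma T}$, so

$$
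T_\psi(n,\varepsilon)\le \frac{\ln n}{\gamma}+1. \tag{2.1}
$$

For squared error, reweighting goes back to Lawson (1961). Christiano et al. (2011) obtained the exponent $1/3$ for network flows by tracking the growth of $E$. For $\ell_\infty$ regression, Ene and Vladu (2019) use $O(n^{1/3}\varepsilon^{-2/3}\ln(1/\varepsilon)+\varepsilon^{-2}\ln n)$ least-squares solves, and Carmon et al. (2020) use $\widetilde O(n^{1/3}\varepsilon^{-2/3})$. Here $\widetilde O$ hides logarithmic factors. Jambulapati et al. (2022) replace $n$ by the number of variables $d$; see also Ene et al. (2025). Interior point methods need $\widetilde O(\sqrt d)$ solves (Lee & Sidford, 2019). Adil et al. (2024) study a different, proximal $\ell_q$ oracle, and the exponent $1/(q+1)$ is a limiting case of their rates.

Classical lower bounds for boosting (Freund, 1995) let the weak learner return any hypothesis that passes an accuracy test. Our learner must return the best one. Closer to our setting, Aguirre and Ostrovskii (2026) prove an $\Omega(1/T)$ error bound for deterministic first-order minimization of entropy-smooth functions on a simplex of dimension $\Omega(T^2)$. Like them, we hide information on lightly weighted coordinates behind a sequence of small offsets, in the tradition of Nemirovski and Yudin (1983).

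## 3 An Objective Function for the Weights

Put $\eta=\varepsilon(1-\psi(0))/2$. Convexity gives $\psi(1-\varepsilon)\le1-2\eta$, and hence

$$
E(w)\le(1-2\eta)\sum_i w_i. \tag{3.1}
$$

Our algorithm increases the objective

$$
\Phi(w)=E(w)-\sum_i w_i+\eta\sum_i\bigl(w_i+4w_i^{1/4}\bigr).
$$

The last term has partial derivatives $s(w_i)$, where $s(u)=\eta(1+u^{-3/4})$. It acts like a barrier: an example can keep a small weight only while it is fitted with room to spare. A light example may later receive a very large residual, but the room accumulated earlier pays for it.

**Boosting Algorithm**

1. Input: an integer $m$ and **WeakLearn**.
2. Set $w_i=\eta$ for every $i$.
3. For $t=1,\dots,2m$:
   - Call **WeakLearn** with weights $w$, obtaining $r=r_t$.
   - Set $\rho_i=\max\{1,\sqrt{\psi(r_i)+s(w_i)}\}$.
   - Record $D_t=\sum_i w_i(\rho_i-1)^2$, then replace each $w_i$ by $\rho_iw_i$.
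4. Keep the $m$ stages with smallest $D_t$. Give the $k$th of these, in order of time, coefficient $k^3$, and output the weighted average.

Using nondecreasing weights and discarding some stages follow Christiano et al. and Ene and Vladu. The improved dependence on $\varepsilon$ comes from combining the term $s$ with increasing coefficients.

## 4 Proof of Convergence

The first lemma extends Lemma 4.3 of Ene and Vladu (2019) to our classes and losses.

**Lemma 1:** *If $r$ is the answer to $w$ and $w_i'=\rho_iw_i$ with $\rho_i\ge1$, then*

$$
E(w')-E(w)\ge\sum_i w_i\psi(r_i)(1-1/\rho_i).
$$

**Proof:** Take $r'\in F$ and write $a_i=g(r_i)$, $b_i=g(r'_i)$. By convexity of $F$ and $g$,

$$
\sum_iw_i(a_i+\lambda(b_i-a_i))^2\ge E(w)\qquad(0\le\lambda\le1),
$$

with equality at $\lambda=0$. Differentiating there gives $\sum_iw_ia_ib_i\ge E(w)$. Multiply the inequality $\rho_ib_i^2\ge2a_ib_i-a_i^2/\rho_i$ by $w_i$, sum over $i$, and minimize over $r'$. ∎

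**Theorem 1:** *For every loss $\psi$ there is a constant $C_\psi$ such that the algorithm with $m\ge C_\psi W\ln(n/\varepsilon)/\varepsilon$ achieves $\|\widehat r\|_\infty\le1$ on every class with slack $\varepsilon$.*

**Proof:** Constants $C$ in this proof depend only on $\psi$. Either $H=2$ or $\psi(H)\le n$, so $H\le W\ln\psi(H)\le CW\ln(n/\varepsilon)$. We may therefore assume that $m$ also exceeds a large constant times $H/\varepsilon$.

*Growth of the objective.* For $\rho\ge1$, both $\rho-1$ and $4(\rho^{1/4}-1)$ are at least $1-1/\rho$. By Lemma 1, stage $t$ raises $\Phi$ by at least

$$
\sum_iw_i\Bigl[(\psi(r_i)+s(w_i))(1-1/\rho_i)-(\rho_i-1)\Bigr]=D_t. \tag{4.1}
$$

Initially $\Phi\ge-\eta n$. By (3.1), $\Phi\le\eta\sum_i(4w_i^{1/4}-w_i)$, and $4u^{1/4}-u\le\min\{3,\,4-u/2\}$. It follows that $\sum_tD_t\le4\eta n$ and that $\sum_iw_i\le10n$ at all times. Every kept stage thus has $D_t\le4\eta n/m$.

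*A single example.* Fix an example. At the $k$th kept stage, let $z_k$ be its absolute residual, $u_k$ its weight before the update, and $\rho_k$ its multiplier. Weights never decrease, so $s(u_k)\le2$ and

$$
\sum_k\ln\rho_k\le J:=\ln(10n/\eta).
$$

Put $\sigma=\psi'(1)$ and $e_k=\sigma(z_k-1)+s(u_k)$. Note that $e_k\le(\sigma+1)z_k$ whenever $z_k>2$. We distinguish three cases.

If $z_k\le2$, then $\rho_k^2\le\psi(2)+2$. The tangent to $\psi$ at $1$ gives

$$
e_k\le\psi(z_k)-1+s(u_k)\le\rho_k^2-1\le2\rho_k^2\ln\rho_k\le CW\ln\rho_k,
$$

where we used $W\ge2/\ln\psi(2)$.

If $2<z_k\le H$, then $z_k\le W\ln\psi(z_k)\le2W\ln\rho_k$. Again $e_k\le CW\ln\rho_k$.

If $z_k>H$, convexity of $g$ gives

$$
\sqrt{\frac{4\eta n}{mu_k}}\ge\rho_k-1\ge g(z_k)-1
\ge(g(H)-1)\frac{z_k-1}{H-1}
\ge\Bigl(1-\frac1{g(2)}\Bigr)\frac{g(H)z_k}{H}.
$$

Since $n\le Hg(H)^2/\varepsilon^2$, our choice of $m$ yields

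$$
z_k\le CH\sqrt{\frac{H}{\varepsilon m u_k}}\le Hu_k^{-1/2}.
$$

In particular $u_k<1$. Each stage of this third kind multiplies the weight by at least $g(2)>1$, so the sum of $u_k^{1/16}$ over these stages is at most $C$.

*Paying for the large residuals.* Let $S=\sum_{k=1}^mk^3u_k^{-3/4}$. Since the $u_k$ are nondecreasing, $S\ge k^4u_k^{-3/4}/4$ for every $k$. Hence

$$
k^3u_k^{-1/2}=(k^4u_k^{-3/4})^{3/4}u_k^{1/16}\le(4S)^{3/4}u_k^{1/16}.
$$

The third case therefore contributes at most $CHS^{3/4}$ to $\sum_kk^3e_k$, and the first two contribute at most $CWJm^3$.

Put $Z=S+m^4/4$. Then $\sum_kk^3s(u_k)\ge\eta Z$ and $m^4\le4Z$. Also $mS^{3/4}\le Z$, by the arithmetic-geometric mean inequality. Together these give

$$
\sigma\sum_kk^3(z_k-1)\le\left(\frac{C(WJ+H)}m-\eta\right)Z\le0.
$$

So the weighted average of the $z_k$ is at most $1$. ∎

## 5 Proof of the Lower Bound

**Theorem 2:** *For every loss $\psi$ and $\beta>0$ there is $c>0$ such that $T_\psi(n,\varepsilon)\ge cW(\ln n)/\varepsilon$ whenever $n\ge\varepsilon^{-2-\beta}$.*

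We use two random classes with a common design. Each contains one good hypothesis and $B$ blocks of decoys. A decoy is slightly better than the good hypothesis on most examples and much worse on a few. **WeakLearn** prefers the decoys until the booster has found their defects.

Fix an integer $B\ge1$ and numbers $\Delta>0$ and $0<\theta\le1/16$ with $(1-\theta)\Delta/B>\varepsilon$. Define

$$
\delta=\frac{\theta\Delta}{B^2},\qquad
\lambda_b=1-\varepsilon-(B+1-b)\delta,\qquad
\nu=\theta\min\{1,\Delta\},\qquad z_0=\lambda_1-\nu.
$$

Assume $z_0>0$, and put $\kappa=\psi'(1+\Delta)/\psi'(z_0)$. The class $F$ will be the convex hull of the decoys and $v_*=(1-\varepsilon)\mathbf 1=\lambda_{B+1}\mathbf 1$. We call these generating vectors *vertices*. All their entries will lie in $[z_0,1+\Delta]$. Both constructions use two observations.

**(A) Decoys cannot be combined successfully.** Suppose there are distinct examples $i_1,\dots,i_B$ such that every decoy in block $b$ equals $\lambda_b+\Delta$ at $i_b$ and equals $\lambda_b$ at the other $i_{b'}$. Consider an affine combination of decoys, and let block $b$ have the largest total coefficient $\mu$. Then $\mu\ge1/B$, and the residual at $i_b$ is at least

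$$
1-\varepsilon-\delta B^2\mu+\Delta\mu\ge1-\varepsilon+(1-\theta)\Delta/B>1.
$$

**(B) A test for exact minimization.** Normalize the query weights to a distribution $p$. Let $r$ minimize the weighted loss over the hull of a set $V$ of vertices, and put $G_i=p_i\psi'(r_i)/\psi'(z_0)$. Then

$$
p_i\le G_i\le\kappa p_i,\qquad |G|:=\sum_iG_i\ge1.
$$

Suppose some $v\in V$ has $\langle G,v\rangle\le\langle G,v'\rangle$ for every vertex $v'\notin V$. The first-order condition $\langle G,v''-r\rangle\ge0$ holds for all $v''\in V$, so it then holds for every vertex. Thus $r$ is the answer of **WeakLearn** on all of $F$.

By averaging, it suffices to show that each deterministic booster fails with probability above $1/2$ on the random class. We describe a referee who discloses decoys and answers with the minimizer over the hull of those disclosed. Observation (B) will show that these are the true answers. For counting purposes, we continue the booster with arbitrary queries until the decoys run out.

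**Lemma 2:** *If $n\ge16\kappa B^2/\theta$, then $T_\psi(n,\varepsilon)>B/2$.*

**Proof:** Choose distinct $i_1,\dots,i_B$ uniformly at random. Block $b$ consists of the single decoy $v_b=\lambda_b\mathbf 1+\Delta\mathbf 1_{\{i_b\}}$.

On query $p$, the referee discloses new decoys in order and stops at the first with $\kappa\Delta p_{i_b}\le\delta$. At that point

$$
\langle G,v_b\rangle\le\lambda_b|G|+\delta\le\lambda_{b+1}|G|.
$$

Every undisclosed vertex has all entries at least $\lambda_{b+1}$, so (B) applies.

At most $\kappa\Delta/\delta=\kappa B^2/\theta$ examples violate the stopping condition, and each new $i_b$ is uniform among at least $n/2$ examples. The expected number of decoys disclosed without a stop is thus at most $B/8$. By Markov's inequality, with probability at least $3/4$ there are at least $B/2$ stops. A booster with at most $B/2$ stages then receives only combinations of decoys, and it fails by (A). ∎

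In that class a single answer can reveal the defect of a block. The next construction makes the booster locate each defect one digit at a time.

**Lemma 3:** *Let $\ell\ge1$ be an integer, and put*

$$
K=\lceil2\kappa\max\{1,\Delta\}/\theta^2\rceil,\qquad
N=\lceil K\ell B^2(1+\ln B)\rceil.
$$

*If $n\ge NK^\ell$, then $T_\psi(n,\varepsilon)>(1-8\theta)B\ell$.*

**Proof:** Fix $N$ disjoint cells of $K^\ell$ examples, and view each cell as the leaves of a $K$-ary tree. Independently for each block $b$, choose a uniform cell $S_{b,0}$ and a uniform path down its tree. This gives nested sets $S_{b,0}\supset\dots\supset S_{b,\ell}=\{i_b\}$. The decoys are

$$
v_{b,j}=\lambda_b\mathbf 1-\nu\mathbf 1_{S_{b,j-1}}+(\Delta+\nu)\mathbf 1_{S_{b,j}},
\qquad 1\le j\le\ell.
$$

The chosen cells are distinct except with probability at most $B^2/(2N)<1/8$. When they are distinct, (A) applies.

*The referee.* Order the pairs $(b,j)$ lexicographically, and write $p(S)=\sum_{i\in S}p_i$. Initially no block is *exposed*. On query $p$, the referee does the following.

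1. Advance through new pairs $(b,j)$, disclosing $S_{b,j-1}$, $S_{b,j}$ and $v_{b,j}$. Stop at the first pair for which $b$ is unexposed and
$$
p(S_{b,j})\le\frac{p(S_{b,j-1})}{\theta K}. \tag{5.1}
$$
2. For each $b'>b$, test whether $\kappa\nu\,p(S_{b',0})>(b'-b)\delta$. If so, declare $b'$ exposed and disclose its whole block.

*The answers are exact.* Our parameters satisfy $\theta K\nu\ge\kappa(\Delta+2\nu)$. So (5.1) implies $(\Delta+2\nu)G(S_{b,j})\le\nu G(S_{b,j-1})$, and hence

$$
\langle G,v_{b,j}\rangle\le\lambda_b|G|-\nu G(S_{b,j}).
$$

For $j'>j$ we have $S_{b,j'-1}\subseteq S_{b,j}$, so the right side is at most $\langle G,v_{b,j'}\rangle$. For an unexposed block $b'>b$,

$$
\langle G,v_{b',j'}\rangle\ge\lambda_b|G|+(b'-b)\delta-\kappa\nu\,p(S_{b',0})\ge\lambda_b|G|.
$$

Also $\langle G,v_*\rangle\ge\lambda_b|G|$. This covers every undisclosed vertex, so (B) applies.

*Most pairs are stops.* When the referee reaches $(b,j)$ in an unexposed block, the $j$th branch of its path has not been examined and is still uniform. At most $\theta K$ of the $K$ branches violate (5.1), so a violation has probability at most $\theta$.

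Next fix a block $b'$, and condition on all random choices in the other blocks. Until $b'$ is exposed or reached, the process agrees with the run in which every test on $b'$ is negative. That run does not depend on $S_{b',0}$. It has at most $\ell$ stops in each block $b<b'$. At each such stop, at most $\kappa\nu/((b'-b)\delta)$ cells would give a positive test. Since $\nu/\delta\le B^2$, the number of cells that lead to exposure is at most

$$
\ell(1+\ln B)\kappa B^2\le\theta N.
$$

So $b'$ is exposed with probability at most $\theta$.

The expected number of pairs that are not stops is therefore at most $2\theta B\ell$. With probability at least $3/4$ there are at least $(1-8\theta)B\ell$ stops. By (A), a booster with no more stages than this fails with probability at least $5/8$. ∎

**Proof of Theorem 2:** Constants may now depend on $\psi$ and $\beta$. Put $X=n\varepsilon^2\ge n^{\beta/(2+\beta)}$. For bounded $n$ the claimed bound is a constant and follows from $T_\psi\ge1$. We may thus assume that $n$ is large, so that $H\psi(H)=X$. Let $h\in[2,H]$ attain the maximum in (1.1).

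Take $\theta=1/16$ and $\Delta=2\varepsilon B$, where $1\le B\le h/(8\varepsilon)$. Then $z_0\ge1/2$ and $1+\Delta\le3h/4$. Convexity gives $\psi'(3h/4)\le4\psi(h)/h$, so $\kappa\le C\psi(h)/h$.

First choose $B=\lfloor c_0h/\varepsilon\rfloor$ for a small constant $c_0\le1/8$. Since $h\psi(h)\le n\varepsilon^2$, the hypothesis of Lemma 2 holds. As $T_\psi$ is an integer,

$$
T_\psi\ge\frac{B+1}2\ge\frac{c_0h}{2\varepsilon}. \tag{5.2}
$$

This also holds trivially if $B=0$.

Now choose $B=\lfloor h/(8\varepsilon)\rfloor\ge h/(16\varepsilon)$. Convexity of $g$ gives $h^2\le C\psi(h)$. So both $K$ and $\varepsilon^2B^2$ are at most $Q=C'\psi(h)$, for a suitable constant $C'$. Since $\psi(h)\ge\psi(2)>1$, we have $\ln Q\le C\ln\psi(h)$. Put $\ell=\lfloor\ln X/(4\ln Q)\rfloor$.

If $\ell=0$, then $\ln n\le C\ln\psi(h)$, and (5.2) proves the theorem. If $\ell\ge1$, then $Q^{\ell+2}\le X^{3/4}$. For large $n$ this gives

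$$
NK^\ell\le2X^{3/4}\ell(1+\ln B)/\varepsilon^2\le n.
$$

Lemma 3 now yields $T_\psi>B\ell/2\ge ch\ln n/(\varepsilon\ln\psi(h))$. ∎

Theorems 1 and 2 establish (1.2). For $\psi(z)=|z|^q$ we have $H=\Theta(X^{1/(q+1)})$, $W=\Theta(H/\ln H)$ and $\ln H=\Theta(\ln n)$, which gives the first two rows of the table. For any loss, $W\ge2/\ln\psi(2)$, and $W$ stays bounded as $n\to\infty$ exactly when

$$
\liminf_{h\to\infty}\frac{\ln\psi(h)}h>0.
$$

In this model, then, exponential growth of the loss is necessary and sufficient for a logarithmic number of stages.

Lemma 3 also bounds the constant in (2.1).

**Theorem 3:** *Let $\psi(z)=\exp[\tau(z^2-1)]$ with $\tau\ge256$, and fix $\varepsilon$ so that $\gamma=\tau(2\varepsilon-\varepsilon^2)\le1$. Then, for an absolute constant $C$,*

$$
\liminf_{n\to\infty}\frac{T_\psi(n,\varepsilon)}{(\ln n)/\gamma}\ge1-\frac{C\ln\tau}{\sqrt\tau}.
$$

**Proof:** Take $\theta=\Delta=\tau^{-1/2}$ and $B=\lceil(1-\theta)\theta/\varepsilon\rceil-1$. Since $\varepsilon\le\theta^2$, we have $B\ge(1-2\theta)\theta/\varepsilon\ge1$ and $z_0\ge1-3\theta^2$. Thus $\ln\kappa\le2\sqrt\tau+8$ and $\ln K\le2\sqrt\tau+O(\ln\tau)$. As $n\to\infty$, Lemma 3 allows $\ell=(1-o(1))\ln n/\ln K$. The lower limit is therefore at least

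$$
(1-8\theta)(1-2\theta)\frac{(2-\varepsilon)\sqrt\tau}{2\sqrt\tau+O(\ln\tau)}.\qquad∎
$$

## 6 An Application to Linear Regression

For squared error, knowledge of the features lets us replace $n$ by their number.

**Theorem 4:** *Let $\psi(z)=z^2$, and let $F$ have slack $\varepsilon$. Suppose the booster is given an $n\times d$ matrix $A$ of rank $d$ whose column space contains all differences of members of $F$. Then*

$$
O\Bigl(\bigl((d/\varepsilon)^{1/3}+1/\varepsilon\bigr)\ln(n/\varepsilon)\Bigr)
$$

*stages suffice to achieve $\|\widehat r\|_\infty\le1$.*

**Proof:** Constants here are absolute. Put $\eta=\varepsilon/2$ and $J=\ln(n/\varepsilon)$. An example whose row $a_i$ is zero is fitted by every hypothesis, so we may remove it. Write

$$
M(w)=\sum_iw_ia_ia_i^\top,\qquad R_i(w)=a_i^\top M(w)^{-1}a_i.
$$

Each $R_i$ is nonincreasing in the weights. There are nonnegative weights of total at most $2d$ with all $R_i\le1$. They can be found with high probability by solving $\widetilde O(1)$ systems of the form $M(w)x=b$ (Cohen et al., 2019; Jambulapati et al., 2022, Lemma 2.5). Add $d/n$ to each of them to obtain the initial weights $w^0$. We use the concave objective

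$$
\Phi(w)=E(w)-(1-\eta)\|w\|_1+\ln\frac{\det M(w)}{\det M(w^0)}.
$$

*The update.* At stage $t$, obtain $r$ from **WeakLearn** and take any estimates $\widetilde R_i\in[R_i/2,R_i]$. We form two candidates.

The first is $w_i'=\rho_iw_i$, where $\rho_i=\max\{1,(r_i^2+\eta+\widetilde R_i)^{1/2}\}$. By the Cauchy–Binet formula, $\ln\det M$ is convex in the logarithms of the weights. It therefore increases by at least

$$
\sum_iw_iR_i\ln\rho_i\ge\sum_iw_i\widetilde R_i(1-1/\rho_i).
$$

The calculation in (4.1) gives $\Phi(w')\ge\Phi(w)$.

The second candidate is an additive step, as in Lemma 3.6 of Jambulapati et al. Among examples with $|r_j|>2$, choose $j$ to maximize $r_j^2/\widetilde R_j$, and call the maximum $D_t$. Obtain $w''$ by adding $\xi=1/(2\widetilde R_j)\le1/R_j$ to $w_j$. If there is no such example, put $D_t=0$ and $w''=w$. For $r'\in F$, optimality of $r$ and the Cauchy–Schwarz inequality give

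$$
\sum_iw_i(r_i')^2\ge E(w)+\sum_iw_i(r_i'-r_i)^2\ge E(w)+\xi(r_j'-r_j)^2.
$$

Adding $\xi(r_j')^2$ shows that $E(w'')\ge E(w)+\xi r_j^2/2$. Hence $\Phi(w'')-\Phi(w)\ge\xi(r_j^2/2-1)\ge D_t/8$.

The new weights are $(w'+w'')/2$. By concavity, $\Phi$ rises by at least $D_t/16$. Weight $i$ grows by a factor of at least $(1+\rho_i)/2\ge\sqrt{\rho_i}$.

*Growth of the objective.* Initially $\Phi\ge-3d$. Since $\operatorname{tr}(M(w^0)^{-1}M(w))\le\|w\|_1$, we have $\Phi\le d(\ln x-\eta x)$ for $x=\|w\|_1/d$. Thus $\sum_tD_t\le CdJ$, and $\|w\|_1\le Cd/\eta^2$ throughout. As $w_i^0\ge d/n$, the sum of $\ln\rho_i$ over all stages is at most $CJ$ for each example.

*The output.* Run $2m$ stages and keep the $m$ with smallest $D_t$. These satisfy $D_t\le D:=CdJ/m$. Give the $k$th kept stage coefficient $k$.

Fix an example, and index its absolute residual $z_k$ and its values $\rho_k,R_k,\widetilde R_k$ by kept stage. Put $S=\sum_kkR_k$, so that $S\ge k^2R_k/2$ for each $k$. Let $e_k=2(z_k-1)+\eta+\widetilde R_k$.

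If $z_k\le2$, then $e_k\le\rho_k^2-1\le12\ln\rho_k$. At most $CJ$ stages have $z_k>2$, because $\rho_k>2$ at each of them. At such a stage,

$$
ke_k\le2kz_k\le2k\sqrt{DR_k}\le2\sqrt{2DS}.
$$

Summing, and then maximizing over $S$, we obtain

$$
2\sum_kk(z_k-1)\le CJm+CJ\sqrt{DS}-\frac S2-\frac{\eta m^2}2
\le CJm+\frac{C'dJ^3}m-\frac{\eta m^2}2.
$$

This is nonpositive once $m$ is a large constant times $J(1/\varepsilon+(d/\varepsilon)^{1/3})$. ∎

To approximate $\min_x\|Ax-y\|_\infty$, start from the unweighted least-squares fit, which is within a factor $\sqrt n$ of optimal. Then bisect on the logarithm of the threshold. The output of each run can be checked, and a failure shows that the optimum exceeds $1-\varepsilon$ times the threshold. Random projection supplies the estimates $\widetilde R_i$ with high probability using $\widetilde O(1)$ linear systems per stage (Spielman & Srivastava, 2011).

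After rescaling $\varepsilon$ by a constant, this gives a $(1+\varepsilon)$-approximation with high probability using $\widetilde O((d/\varepsilon)^{1/3}+1/\varepsilon)$ exact solves of systems $M(w)x=b$. The first term dominates when $\varepsilon\ge d^{-1/2}$. At $\varepsilon=d^{-1/4}$, for example, the count is $\widetilde O(d^{5/12})$, whereas the bounds of Jambulapati et al. and of Lee and Sidford are both $\widetilde O(d^{1/2})$.

## 7 Conclusion

For an exact learner over a convex class, and for $n\ge\varepsilon^{-2-\beta}$, the growth of the loss determines the number of boosting stages up to constant factors. The exponential in the Zemel–Pitassi objective is what makes a logarithmic number possible, and no other reweighting scheme improves its order. With squared error, $\Theta((n/\varepsilon)^{1/3})$ stages are necessary and sufficient.

These results concern training error. The lower bounds do not cover boosters that change the targets, as residual fitting does, or that combine hypotheses by medians or input-dependent coefficients. Our hard classes are polytopes, so we leave open whether $(d/\varepsilon)^{1/3}$ stages are also necessary for unconstrained linear regression.

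## References

[1] Adil, D., Bullins, B., Jambulapati, A., & Sidford, A. (2024). Convex optimization with $p$-norm oracles. Preprint.

[2] Aguirre, J. M. & Ostrovskii, D. M. (2026). Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

[3] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., & Tian, K. (2020). Acceleration with a ball optimization oracle. arXiv:2003.08078.

[4] Christiano, P., Kelner, J. A., Mądry, A., Spielman, D. A., & Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*.

[5] Cohen, M. B., Cousins, B., Lee, Y. T., & Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. In *COLT*.

[6] Ene, A., Nguyen, T. D., & Vladu, A. (2025). Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088.

[7] Ene, A. & Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

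[8] Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation, 121*, 256-285.

[9] Freund, Y. & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*, 119-139.

[10] Jambulapati, A., Liu, Y. P., & Sidford, A. (2022). Improved iteration complexities for overconstrained $p$-norm regression. In *STOC*. arXiv:2111.01848.

[11] Lawson, C. L. (1961). *Contributions to the Theory of Linear Least Maximum Approximation.* PhD thesis, UCLA.

[12] Lee, Y. T. & Sidford, A. (2019). Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. Preprint.

[13] Nemirovski, A. S. & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

[14] Spielman, D. A. & Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing, 40*, 1913-1926.

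[15] Tseng, P. & Bertsekas, D. P. (1993). On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming, 60*, 1-19.

[16] Zemel, R. S. & Pitassi, T. (2001). A gradient-based boosting algorithm for regression problems. In *Advances in Neural Information Processing Systems 13*.
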